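# How Fast Can Stateless Workers Learn? Mask Collisions in Compressed Byzantine-Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

RoSDHB (Gupta et al., 2025) combines Byzantine-robustness with sparsification while keeping workers stateless: a worker computes one gradient, compresses it, and forgets it. Compression by a factor $\alpha$ slows RoSDHB down by $\alpha$. Byz-DASHA-PAGE, whose workers keep state, pays only $\alpha/\sqrt n$ with $n$ workers and few faults. We determine how much of this gap a server can close, and find that the variance of the compressor does not decide the answer. If each worker applies RandK in a fresh random basis, the optimal slowdown is $\Theta(\alpha/n^{1/3})$, over all randomized servers with unlimited memory. If the basis is fixed, chance collisions between masks allow a slowdown of $\tilde O(\alpha/\sqrt n)$, and the robust guarantee of Byz-DASHA-PAGE is recovered up to logarithms. The same proofs separate two ways of sampling a nonconvex finite sum with one gradient per sample: the complexity scales as $\tilde O(\sqrt n)$ with replacement and as $\Omega(n^{2/3})$ without.

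## 1 Introduction

A server that trains a model with many workers has to cope with limited bandwidth and with *Byzantine* workers, which may send arbitrary messages. The two problems interact, because compression noise gives faulty workers room to hide.

Byz-DASHA-PAGE (Rammal et al., 2024) controls this noise by compressing gradient *differences*. With compression ratio $\alpha$ and an aggregation rule of robustness coefficient $\kappa$, it is slower than uncompressed gradient descent by a factor $O(1+\alpha\sqrt{\kappa+1/n})$. Its workers must store several model-sized vectors, as must those of the more recent Byz-DM21 (Li et al., 2026). Gupta et al. (2025) move this state to the server. Their algorithm, RoSDHB, uses one global mask and applies momentum after compression. It needs weaker smoothness assumptions, but its slowdown is $\alpha$ however many workers there are. They leave other compressors and adaptive masks for future work.

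We keep the stateless workers of RoSDHB and let the server do anything. The table gives the resulting slowdowns without faults, under the smoothness assumption of Byz-DASHA-PAGE, for large $\alpha$ and small target error.

| Compressor | Lower bound | Upper bound |
|---|---|---|
| Global mask | $\alpha$ (Proposition 1) | $\alpha$ (RoSDHB) |
| Masks without replacement | $\alpha/n^{1/3}$ (Theorem 1) | not studied |
| Rotated RandK | $\alpha/n^{1/3}$ (Theorem 1) | $\alpha/n^{1/3}$ (Theorem 2) |
| Local RandK | $\alpha/\sqrt n$ (Proposition 1) | $\alpha\log^{3/2}(2n)/\sqrt n$ (Theorem 2) |

The last two compressors are unbiased, are independent across workers, and have the same variance. They differ in that local RandK sometimes reports the same coordinate at two nearby points. Such a *collision* gives the server one entry of a gradient difference.

**Closest earlier work.** Server-side variance reduction from gradient sketches goes back to SEGA (Hanzely et al., 2018) and its version with independent masks (Mishchenko et al., 2020). These methods resemble SAGA and SVRG, whose nonconvex complexity scales as $n^{2/3}$ (Reddi et al., 2016; Allen-Zhu and Hazan, 2016). Our upper bound for rotated RandK is a direct adaptation of SVRG. The better scaling $\sqrt n$ of SPIDER (Fang et al., 2018) uses two evaluations per sample. Arjevani et al. (2023) ask whether one evaluation suffices for infinite populations, a question we do not settle.

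Lower bounds for compressed nonconvex optimization were proved for zero-respecting algorithms by Huang et al. (2022) and Tyurin (2025). Our construction borrows the hidden chain of Carmon et al. (2020) and the smooth progress indicator of Arjevani et al. (2023). Our algorithm borrows the binary tree used for private variance reduction by Asi et al. (2021) and Arora et al. (2023).

**Contributions.** To our knowledge, the following three results are new.

1. Without collisions, no server obtains a speed-up beyond $n^{1/3}$. This is tight for rotated RandK, so for that compressor worker state is worth a factor of at least $n^{1/6}$.
2. With local RandK, a new server algorithm matches Byz-DASHA-PAGE up to logarithms, using stateless workers.
3. For nonconvex finite sums with one gradient per sample, sampling with replacement is polynomially better than every order without replacement.

Section 2 fixes the model, Section 3 states and discusses the results, and Section 4 lists open questions. The appendices contain all proofs.

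## 2 Problem Setting & Background

Throughout, $\|\cdot\|$ is the Euclidean norm and $c,C$ denote positive absolute constants.

**Distributed learning.** Among $n$ workers, an unknown set $\mathcal H$ of $n-f>n/2$ is honest. Honest worker $i$ holds a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$, and $\mathcal L_{\mathcal H}$ is the average of these losses. We assume $\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}\le\Delta$. The server seeks $\hat\theta$ with small $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2$.

**Assumption 1 (Mean-square smoothness).** For all $\theta,\theta'$,
$$\tfrac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2 .$$

**Assumption 2 ($(G,B)$-gradient dissimilarity).** For all $\theta$,
$$\tfrac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .$$

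Assumption 1 amounts to smoothness of $\mathcal L_{\mathcal H}$ together with bounded global Hessian variance. RoSDHB needs only the first of these, so our lower bounds also apply under its assumptions.

**Communication compression.** In round $t$ the server broadcasts a point $\theta^t$, and honest worker $i$ returns $U_{i,t}\nabla\mathcal L_i(\theta^t)$. The matrix $U_{i,t}\in\mathbb R^{k\times d}$ has orthonormal rows and is made known to the server at no cost. We write $\alpha=d/k$. The server is an arbitrary randomized algorithm, and it may revisit old points. We consider four schemes.

- *Global mask.* In each round all workers send the same $k$ coordinates, which the server may choose.
- *Local RandK.* Each worker sends $k$ uniformly random coordinates, drawn afresh and independently in each round.
- *Rotated RandK.* Each $U_{i,t}$ consists of $k$ rows of a fresh, independent, uniformly random orthogonal matrix.
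- *Masks without replacement.* Rounds are grouped into epochs of $\lfloor\alpha\rfloor$ rounds, and a worker sends each coordinate at most once per epoch. The order may be fixed, random, or chosen adaptively by the server.

For both local and rotated RandK,
$$\mathbb E[\alpha U^\top Uv]=v,\qquad \mathbb E\|\alpha U^\top Uv-v\|^2=(\alpha-1)\|v\|^2. \tag{1}$$
In these two schemes the server cannot ask a worker to reuse a matrix. If it could, compressed differences would be available directly.

**Byzantine-robustness.** Byzantine workers collude and see all messages sent so far, including those of the current round. Following Allouah et al. (2023), a rule $F$ is *$(f,\kappa)$-robust* if, for all vectors $x_1,\dots,x_n$ and every set $S$ of $n-f$ indices with mean $\bar x_S$,
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac{\kappa}{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$
They give rules with $\kappa=O(f/n)$ when $f/n$ is bounded away from $1/2$. We put $\bar\kappa=\kappa+1/|\mathcal H|$.

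## 3 Our Results: The Role of Mask Collisions

### 3.1 Lower Bound Without Collisions

**Theorem 1.** *Consider rotated RandK or masks without replacement. Suppose that*
$$n\ge C,\qquad \alpha\ge Cn^{1/3},\qquad \frac{L\Delta}{\epsilon}\ge Cn^{1/3},\qquad d\ge C\Big(\alpha n+\frac{L\Delta}{\epsilon}\ln\frac{\alpha L\Delta}{\epsilon}\Big).$$
*For every server that uses*
$$T\le c\,\frac{\alpha}{n^{1/3}}\cdot\frac{L\Delta}{\epsilon}$$
*rounds, there is an instance on which $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\ge2\epsilon$. In this instance every $\mathcal L_i$ is $L$-smooth, $B=0$, $G^2\le Cn^{2/3}\epsilon$, and all workers follow the protocol.*

*Proof sketch.* Normalize the smoothness and the global gradient to one. Over a distance $q$, each local gradient can acquire a private offset of norm $q$. The instance repeatedly makes the server travel this distance to a hidden place and then read $q$ hidden vectors, one after another. Without collisions the offsets act like fresh noise, so reading one vector takes about $q^2d$ scalar measurements. About $nd$ measurements arrive in $\alpha$ rounds. For $q^3\asymp n$, the loss therefore drops by only $O(q)$ in $\alpha$ rounds.

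The main difficulty is to make each hidden vector cost a full $d$-dimensional estimation. A chain that stores its $q$ vectors side by side loses a factor $q$ here. We show all the vectors in the same block of at least $d/2$ coordinates and record progress separately, in short passwords. Appendix A gives the proof. ∎

A noiseless version of the construction completes the table. Part (a) parallels a bound of Huang et al. (2022), and part (b) parallels the finite-sum bound of Fang et al. (2018).

**Proposition 1.** *Let $\alpha\ge8$ and $d\ge C\frac{L\Delta}{\epsilon}\ln\frac{\alpha L\Delta}{\epsilon}$. To guarantee $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$ under Assumption 1, a server needs*

- *(a) $\Omega(\alpha L\Delta/\epsilon)$ rounds with a global mask, if $L\Delta\ge C\epsilon$, even when $G=B=0$;*
- *(b) $\Omega(\alpha L\Delta/(\sqrt n\,\epsilon))$ rounds with any of the four schemes, if $f=0$ and $L\Delta\ge C\sqrt n\,\epsilon$.*

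### 3.2 Description of RoSCo

We now turn to local RandK and present **Ro**bust **S**parsified **Co**llision descent (RoSCo).

A *batch of $r$ rounds at $x$* broadcasts $x$ for $r$ consecutive rounds. Its weight vector $\xi_i\in\mathbb R^d$ is $\alpha/r$ times the sum of the $r$ binary masks of worker $i$. After batches at $x$ and $y$ with weights $\xi_i$ and $\xi_i'$, the server can compute
$$\xi_i\odot\xi_i'\odot\big(\nabla\mathcal L_i(x)-\nabla\mathcal L_i(y)\big),$$
because this vector vanishes outside the coordinates received in both batches. It is an unbiased estimate of the gradient difference.

Doubling both batches quadruples the number of collisions. This compensates for doubling $\|x-y\|$, so a difference costs a number of rounds proportional to the distance. RoSCo estimates differences at all dyadic lags, so that each gradient estimate contains only logarithmically many errors.

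> **Algorithm 1 (RoSCo).** Input: $q=2^m$, step size $\gamma$, number of steps $N$, warm-up length $r_0$, rule $F$.
>
> Set $x_0=0$ and $u_i=0$ for all $i$. Run a batch of $r_0$ rounds at $x_0$ and write the received coordinates into the tables $u_i$.
>
> For $t=0,\dots,N-1$:
>
> 1. If $q$ divides $t$, run a batch of $\lceil2\alpha\rceil$ rounds at $x_t$. Set $\hat g_i^t=u_i+\xi_i\odot(\nabla\mathcal L_i(x_t)-u_i)$, then write the received coordinates into $u_i$.
> 2. Otherwise let $s$ be the largest power of two dividing $t$. Run new batches of $\lceil\alpha s/q\rceil$ rounds at $x_t$ and at $x_{t-s}$. Set $\hat g_i^t=\hat g_i^{t-s}+\xi_i\odot\xi_i'\odot(\nabla\mathcal L_i(x_t)-\nabla\mathcal L_i(x_{t-s}))$.
> 3. Set $x_{t+1}=x_t-\gamma F(\hat g_1^t,\dots,\hat g_n^t)$.
>
> Return a uniformly random element $\hat\theta$ of $x_0,\dots,x_{N-1}$.

For a Byzantine worker, the server applies the same formulas to whatever was last reported.

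**RoSCo complexity.** A worker evaluates one gradient per round and keeps nothing, as in RoSDHB. The server keeps $O(\log(2n))$ vectors per worker.

### 3.3 Analysis of RoSCo

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\epsilon\le L\Delta$, and that $F$ is $(f,\kappa)$-robust with $\kappa\le1$ and $\kappa B^2\le1/7$. The guarantee*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon+10\kappa G^2$$
*is achieved as follows.*

*(a) With local RandK, RoSCo achieves it in*
$$O\Big(\alpha\ln\Big(2+B^2+\frac{G^2}{L\Delta}\Big)+\big(1+\alpha\sqrt{\bar\kappa}\,\log^{3/2}(2n)\big)\frac{L\Delta}{\epsilon}\Big)\ \text{rounds.}$$

*(b) With rotated RandK, a variant of SVRG achieves it in $O\big(\alpha+(1+\alpha\bar\kappa^{1/3})L\Delta/\epsilon\big)$ rounds.*

*Proof sketch.* In RoSCo the estimation errors are sums of martingale differences. Their total second moment is $O(mq^2L^2)$ times the sum of the squared step lengths, up to a warm-up term. Robust aggregation multiplies this by $\bar\kappa$, so a step size of order $1/L$ is safe when $mq^2\bar\kappa=O(1)$. A step costs $O(1+\alpha m/q)$ rounds on average. Appendix B gives the proof. ∎

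Both theorems transfer to finite sums.

**Corollary 1.** *Let $f=0$ and $n\ge C$, and suppose that Assumption 1 holds. An oracle receives a point $\theta$ and returns one pair $(i,\nabla\mathcal L_i(\theta))$. The goal is $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$, where $L\Delta\ge Cn^{1/3}\epsilon$.*

- *(a) If each index is drawn uniformly and independently after $\theta$ is chosen, then $O(n\log n+\sqrt n\log^{3/2}(n)\,L\Delta/\epsilon)$ calls suffice in expectation.*
- *(b) If the calls form passes that use each index once, then $\Omega(n^{2/3}L\Delta/\epsilon)$ calls are necessary in sufficiently high dimension, even if the algorithm chooses the order adaptively.*

**On the tightness of the bounds.** For $\kappa=O(1/n)$, Theorems 1 and 2(b) match up to constants throughout the range of Theorem 1. For $f=0$, the leading term of Theorem 2(a) matches Proposition 1(b) up to $\log^{3/2}(2n)$. We do not claim that the dependence on a growing $f$ is optimal.

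**Interplay between compression and robustness.** The instance of Theorem 1 has $\kappa G^2=O(f\epsilon/n^{1/3})$ when $\kappa=O(f/n)$. For $f=o(n^{1/3})$ its target error is thus above the Byzantine error floor. The hardness comes from the form of the messages.

**Comparison with RoSDHB and Byz-DASHA-PAGE.** By Proposition 1(a), the factor $\alpha$ of RoSDHB is optimal for a global mask. Under Assumption 1, Theorem 2(a) improves it by nearly $\sqrt{n/(f+1)}$ without adding worker state. The guarantee of Byz-DASHA-PAGE (Rammal et al., 2024, Theorem 2.2) holds for all independent compressors satisfying (1), including rotated RandK. Theorem 1 shows that no method with stateless workers can match it in that generality when $f=o(n^{1/3})$.

## 4 Concluding Remarks

Whether variance reduction can be moved from the workers to the server depends on whether the compressor ever repeats a measurement. Several questions remain. We do not know whether the logarithmic factor in Theorem 2(a) is necessary, or whether the speed-up $n^{1/3}$ can be attained without replacement. Our lower bounds concern linear measurements, and they do not cover gradient-dependent masks such as TopK.

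## Appendix A. Proofs of the Lower Bounds

### A.1 The hard instance

Define $\chi(t)=1$ for $t\le1/8$, $\chi(t)=0$ for $t\ge1/4$, and $\chi(t)=\cos^2(4\pi(t-1/8))$ in between. Then $\chi'$ is Lipschitz, $\chi'\le0$, and
$$\chi'^2=64\pi^2\chi(1-\chi)\le16\pi^2. \tag{2}$$

We first show that any number of such switches can be combined without losing smoothness.

**Lemma A.1.** *Let $\psi_j(x)=\chi(\|y_j-b_j\|/s_j)$, where the $y_j$ are disjoint blocks of $x$, the $b_j$ are fixed, and $s_j\ge1$. Let $P_x$ be the law of a vector $\omega$ of independent bits with means $\psi_j(x)$. Suppose that for every $\omega$, the quantities $|V_\omega|$, $\|\nabla V_\omega\|$ and the Lipschitz constant of $\nabla V_\omega$ are at most $\Lambda$. Then the same three quantities are at most $C\Lambda$ for $V(x)=\sum_\omega P_x(\omega)V_\omega(x)$.*

*Proof.* Differentiate along a line with unit direction $u$, whose blocks are $u_j$. Put
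$$\eta_j=\frac{\dot\psi_j\,(\omega_j-\psi_j)}{\psi_j(1-\psi_j)},$$
and $\eta_j=0$ if $\psi_j\in\{0,1\}$, in which case $\dot\psi_j=0$. Under $P_x$ the $\eta_j$ are independent and centered, and (2) gives $\mathbb E\eta_j^2\le64\pi^2\|u_j\|^2$. Also $|\ddot\psi_j|\le C\|u_j\|^2$. Hence, almost everywhere on the line,
$$\sum_\omega|\dot P_x(\omega)|=\mathbb E\Big|\sum_j\eta_j\Big|\le8\pi,\qquad \sum_\omega|\ddot P_x(\omega)|\le2\sum_j|\ddot\psi_j|+\mathbb E\Big|\Big(\sum_j\eta_j\Big)^2-\sum_j\eta_j^2\Big|\le C .$$
By the product rule, $|\dot V|$ and $|\ddot V|$ are at most $C\Lambda$ along every line. Since $\nabla V$ is locally Lipschitz, the claim follows. ∎

**Variables and secrets.** Fix integers $q,M,\ell\ge1$ and let $J=(2q+1)M$. Split $1,\dots,J$ into $M$ consecutive *phases* of length $2q+1$. The first index $g_r$ of phase $r$ is its *gate*. Write
$$x=(z,y_1,\dots,y_J),\qquad z\in\mathbb R^D,\quad y_j\in\mathbb R^\ell,\quad d=D+J\ell .$$
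Let $s_j=q$ for gates and $s_j=1$ otherwise, and put $v_j=y_j/s_j$. Draw the following *secrets* independently:

- a password $P_j$, uniform in the unit ball of $\mathbb R^\ell$, for each $j\le J$;
- a key $K_j\sim\mathcal N(0,I_D/D)$ for each $j\le J$ that is not a gate;
- an offset $a_{i,r}\sim\mathcal N(0,q^2I_D/D)$ for each worker $i$ and phase $r$.

Let $\bar a_r$ be the honest average of the $a_{i,r}$. The secrets are *regular* if all $\|K_j\|\le2$, all $\|a_{i,r}\|\le2q$, and all $\|\bar a_r\|\le2q/\sqrt{|\mathcal H|}$. By Gaussian concentration, each of these inequalities fails with probability at most $e^{-D/2}$.

**The common loss.** For regular secrets, define
$$H(v)=\sqrt{1+\|v\|^2},\qquad H_0(v)=\sqrt{1+(\|v\|-1)_+^2},\qquad \Gamma(z,K)=\sqrt{5+\|z\|^2-2\langle z,K\rangle},$$
$$\psi_j=\chi(\|v_j-P_j\|),\qquad\varphi_j=\chi(\|z-K_j\|),\qquad\beta_j=H(v_j-P_j)-H_0(v_j)-2\in[-2,0].$$
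For gates and for $j=J+1$, set $K_j=0$ and $\varphi_j=0$ instead. Set $\psi_{J+1}=\beta_{J+1}=0$, and let
$$p_j=(1-\psi_j)\prod_{l<j}\psi_l,\qquad W_j=\Gamma(z,K_j)+\varphi_j\beta_j\qquad(1\le j\le J+1).$$
Thus $p_j$ is the probability that the first zero among independent bits with means $\psi_l$ is at position $j$. Put $\lambda_j=p_j\varphi_j$ if $j$ is not a gate. For gates put
$$\lambda_{g_1}=1,\qquad\lambda_{g_r}=\frac1q\sum_{l=g_r-q}^{g_r-1}\psi_l\quad(r\ge2).$$
The common loss is
$$\Phi(x)=\sum_{j=1}^Js_j\big(H_0(v_j)-8\psi_j\big)+\sum_{j=1}^{J+1}p_jW_j+\sum_{r=1}^Mq\,\lambda_{g_r}\beta_{g_r}. \tag{3}$$
Informally, if $j$ is the first missing password, then $\Phi$ pulls $z$ towards $K_j$. Once $z$ arrives, it pulls $v_j$ towards $P_j$. The pull towards a gate is switched on by the last $q$ passwords of the previous phase.

**The local losses.** Worker $i$ holds $\Phi+h_i$, where
$$h_i(x)=\mu(z)\sum_{r=1}^M\Big(\Psi_r\prod_{r'>r}(1-\Psi_{r'})\Big)\langle a_{i,r},z\rangle,$$
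$$\mu(z)=\big(1+\|z\|^2/q^2\big)^{-1/2},\qquad\Psi_r=\chi\big(\|v_{g_r}-P_{g_r}\|/2\big).$$
Note that $\psi_{g_r}>0$ implies $\Psi_r=1$. Let $\bar h$ be the honest average of the $h_i$.

**Lemma A.2.** *For regular secrets, the following hold.*

1. *$\nabla\Phi$ is $C$-Lipschitz and $\Phi(0)-\inf\Phi\le CqM$.*
2. *If $\psi_J(x)=0$, then $\|\nabla\Phi(x)\|\ge1/20$.*
3. *$\nabla h_i$ is $C$-Lipschitz, $\|\nabla h_i\|\le Cq$, $\|\nabla\bar h\|\le Cq/\sqrt n$, and $|\bar h|\le Cq^2/\sqrt n$.*

*Proof.* The number $\Gamma(z,K)$ is the distance from $(z,0)$ to $(K,\sqrt{5-\|K\|^2})$, a point of norm $\sqrt5$ whose last coordinate is at least one. So $\Gamma(\cdot,K)$ is $1$-Lipschitz and $1$-smooth, and it is within $\sqrt5$ of $\|z\|$. In particular $|W_j-W_l|\le2\sqrt5+2<7$ for all $j,l$. The functions $H$ and $H_0$ are also $1$-Lipschitz and $1$-smooth.

*Part 1.* The first sum in (3) is separable with $C$-smooth terms. The second equals $\Gamma(z,0)+\sum_jp_j(W_j-\Gamma(z,0))$, which is $C$-smooth by Lemma A.1.

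The terms of the third sum involve disjoint variables. Each is a product $S\beta$, where $S=q\lambda_{g_r}$ and $\beta=\beta_{g_r}$. Along a unit direction we have
$$|S|\le q,\quad|\dot S|\le C\sqrt q,\quad|\ddot S|\le C,\qquad|\beta|\le2,\quad|\dot\beta|\le2/q,\quad|\ddot\beta|\le2/q^2 .$$
So each term is $C$-smooth. Finally $\sum_js_j=3qM$, which gives $\Phi(0)\le3qM+\sqrt5$ and $\Phi\ge-23qM-2$.

*Part 2.* Write $v_j-P_j=\rho_j\nu_j$ with $\rho_j\ge0$ and $\|\nu_j\|=1$. Let $\partial_j$ be the partial derivative of the last two sums in (3) with respect to $\psi_j$. The second sum contributes a difference of two averages of the $W_l$, and the third contributes a nonpositive amount. So $\partial_j<7$. We have
$$\nabla_{y_j}\Phi=(1-\lambda_j)\nabla H_0(v_j)+\lambda_j\nabla H(v_j-P_j)+(8-\partial_j/s_j)\,|\chi'(\rho_j)|\,\nu_j .$$
Since $\|P_j\|\le1$, we have $\langle\nabla H_0(v_j),\nu_j\rangle\ge0$. Taking the inner product with $\nu_j$ gives
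$$\|\nabla_{y_j}\Phi\|\ge|\chi'(\rho_j)|+\lambda_j\frac{\rho_j}{\sqrt{1+\rho_j^2}}. \tag{4}$$

Suppose that $\|\nabla\Phi\|<1/20$. By (2) and (4),
$$\sum_j\min(\psi_j,1-\psi_j)\le2\sum_j\psi_j(1-\psi_j)<10^{-4}.$$
Let $j\le J$ be the first index with $\psi_j<1/2$. Then $p_j\ge1-10^{-4}$ and $\rho_j>1/8$.

If $j$ is a gate or $\varphi_j=1$, then $\lambda_j\ge1-10^{-4}$. The right side of (4) then exceeds $0.1$, a contradiction.

Otherwise $\|z-K_j\|>1/8$. Because $\beta_j\le0$ and $\chi'\le0$, both terms of $\nabla_zW_j$ are nonnegative multiples of $z-K_j$. The first has norm at least $\frac18(5+\frac1{64})^{-1/2}>0.055$. Every $\nabla_zW_l$ has norm at most $1+8\pi<27$. Therefore
$$\|\nabla_z\Phi\|=\Big\|\sum_lp_l\nabla_zW_l\Big\|\ge0.055\,(1-10^{-4})-27\cdot10^{-4}>\frac1{20},$$
again a contradiction.

*Part 3.* The function $x\mapsto h_i(qx)/q$ has the form in Lemma A.1. Each $V_\omega$ is either zero or $\langle a_{i,r},z\rangle/\sqrt{1+\|z\|^2}$ for some $r$. With $a=\max_r\|a_{i,r}\|$, the lemma gives $|h_i|\le Cqa$ and $\|\nabla h_i\|\le Ca$, and it shows that $\nabla h_i$ is $(Ca/q)$-Lipschitz. The same bounds hold for $\bar h$ with $a=\max_r\|\bar a_r\|$. Regularity and $|\mathcal H|>n/2$ complete the proof. ∎

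### A.2 The secrets stay hidden

In this subsection the number of rows of $U_{i,t}$ may vary. Let $A_{i,t}$ be the first $D$ columns of $U_{i,t}$, so that its rows have norm at most one. Group the rounds into epochs of length $\tau$. A scheme is *$\tau$-spread* if it has two properties, whatever messages are received.

- **(S1)** In each round, the matrices have at most $nd/\tau$ rows in total.
- **(S2)** For each worker and epoch, the nonzero rows of that worker's matrices $A_{i,t}$ stack into a matrix $A$ with $AA^\top\succeq I/16$.

**Lemma A.3.** *Let $q=\lceil14n^{1/3}\rceil\le\tau$, $D\ge d/2$ and $D\ge4(n+1)\tau$. Consider a deterministic server and a deterministic, possibly adaptive, $\tau$-spread scheme. Run them for $T\le(M-1)\tau$ rounds on the losses $\Phi+h_i$, with output $\hat x$. Then*
$$\Pr\big(\text{the secrets are regular and }\psi_J(\hat x)\ne0\big)\le Te^{-D/8}+(T+1)J\,2^{-\ell}.$$

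*Proof.* Say that $x$ *hits* $K_j$ if $\|z-K_j\|<1/4$, and that it *hits* $P_j$ if $\|v_j-P_j\|<1/2$. Split epoch $r$ into $q$ consecutive *slots* of at most $2\tau/q$ rounds each, and label them $g_r+1,\dots,g_r+q$. During slot $j$ of epoch $r$, call a secret *known* if it is a key or password of index below $j$, or an offset of a phase before $r$.

*Step 1: what a message reveals.* Suppose that the secrets are regular, and that a point $x$ broadcast in slot $j$ hits neither $K_j$ nor any $P_l$ with $l\ge j$. Then $\varphi_j$, all $\psi_l$ with $l\ge j$, and all $\Psi_{r'}$ with $r'>r$ vanish at $x$ together with their gradients. The same is then true of $p_l$ for $l>j$. It is also true of $\lambda_{g_{r'}}$ for $r'>r$, since $j\le g_r+q$.

Apart from terms determined by known secrets, $\nabla(\Phi+h_i)(x)$ is therefore the gradient of
$$\Big(\prod_{l<j}\psi_l\Big)\Gamma(z,K_j)+\Psi_r\,\mu(z)\langle a_{i,r},z\rangle .$$
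Once the scalars $\langle z,K_j\rangle$ and $\langle z,a_{i,r}\rangle$ are given, the only undetermined part of this gradient lies in the $z$ block. It equals
$$\Psi_r\,\mu(z)\,\big(a_{i,r}-\sigma K_j\big),\qquad\sigma=\frac{\prod_{l<j}\psi_l}{\mu(z)\,\Gamma(z,K_j)} .$$
Here we used that $\Psi_r=1$ whenever the product is nonzero. Moreover $0\le\sigma\le3$, because
$$\mu(z)^{-2}\le1+\|z\|^2\le9\big(1+(\|z\|-2)^2\big)\le9\,\Gamma(z,K_j)^2 .$$

*Step 2: a simulated run.* For arbitrary secrets, define a simulated run as follows. In round $t$ of slot $j$, with broadcast point $x_t$, a simulator observes, in this order,
$$\langle z_t,K_j\rangle,\qquad\langle z_t,a_{i,r}\rangle\ \ (i\le n),\qquad A_{i,t}(a_{i,r}-\sigma_tK_j)\ \ (i\le n). \tag{5}$$
From (5) and the known secrets it forms messages by the formula of Step 1 and gives them to the server. When evaluating $\Gamma$, it clips $\langle z_t,K_j\rangle$ to $[-2\|z_t\|,2\|z_t\|]$. This keeps $\sigma_t\le3$ and changes nothing for regular secrets.

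For regular secrets, the real and simulated runs agree until a point broadcast in some slot $j$ hits $K_j$ or some $P_l$ with $l\ge j$. It remains to bound the probability that this happens in the simulated run, or that its output hits $P_J$.

In the simulated run, each point is independent of the passwords that are not yet known, and the output is independent of $P_J$. By comparing volumes, all password hits together have probability at most $(T+1)J2^{-\ell}$.

*Step 3: the conditional law of a key.* Fix a round $t$ in slot $j$ of epoch $r$. Condition on all secrets other than $K_j$ and $a_{1,r},\dots,a_{n,r}$. The vector
$$X=\sqrt D\,\big(K_j,\ a_{1,r}/q,\ \dots,\ a_{n,r}/q\big)$$
is standard Gaussian. The observations (5) made before round $t$ are adaptively chosen affine measurements of $X$. Given them, $X$ is a standard Gaussian on a translate of their common kernel $\mathcal K$. This follows by conditioning on one measurement at a time.

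Let $t'$ range over the rounds of epoch $r$ before $t$. Put $\sigma'_{t'}=\sigma_{t'}$ if $t'$ is in slot $j$, and $\sigma'_{t'}=0$ otherwise. A vector $(u,b_1/q,\dots,b_n/q)$ lies in $\mathcal K$ if, for all $i$ and $t'$,
$$A_{i,t'}b_i=\sigma'_{t'}A_{i,t'}u, \tag{6}$$
$$\langle z_{t'},u\rangle=\langle z_{t'},b_i\rangle=0. \tag{7}$$

By (S2), system (6) has a least-norm solution $b_i(u)$, which is linear in $u$ and satisfies
$$Q(u):=\sum_i\|b_i(u)\|^2\le16\cdot9\sum_i\ \sum_{t'\text{ in slot }j}\|A_{i,t'}u\|^2 .$$
By (S1), a slot contains at most $2nd/q\le4nD/q$ rows. So the quadratic form $Q$ has trace at most $576nD/q\le q^2D/4$. At most $D/4$ of its eigenvalues exceed $q^2$, and hence $Q(u)\le q^2\|u\|^2$ on a subspace of dimension at least $3D/4$.

With $b_i=b_i(u)$, the equations (7) impose at most $(n+1)\tau\le D/4$ further linear constraints on $u$. We obtain a subspace $\mathcal K'\subseteq\mathcal K$ of dimension $D'\ge D/2$, in which the first block of every vector carries at least half of its squared norm.

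*Step 4: a small-ball bound.* Condition also on the component of $X$ orthogonal to $\mathcal K'$. The remaining component $Y$ is standard Gaussian on $\mathcal K'$, and $z_t$ is now fixed. We have $\sqrt D(K_j-z_t)=w+EY$, where $w$ is fixed and the linear map $E$ satisfies $\|EY\|^2\ge\|Y\|^2/2$.

Let $Y_0$ minimize $\|w+EY\|$. A hit implies $\|E(Y-Y_0)\|^2\le\|w+EY\|^2\le D/16$, and thus $\|Y-Y_0\|^2\le D/8\le D'/4$. By Markov's inequality,
$$\Pr\big(\|Y-Y_0\|^2\le D'/4\big)\le e^{3D'/8}\,\mathbb Ee^{-3\|Y-Y_0\|^2/2}\le e^{3D'/8}\,2^{-D'}\le e^{-D/8}.$$
A union bound over the $T$ rounds proves the lemma. ∎

### A.3 Proof of Theorem 1

**Parameters.** Take $q=\lceil14n^{1/3}\rceil$ and $M=\lfloor c_1L\Delta/(q\epsilon)\rfloor$, for a small absolute constant $c_1$. Take $\tau=\lfloor\alpha\rfloor$ for masks without replacement and $\tau=\lfloor\alpha/32\rfloor$ for rotated RandK. The hypotheses give $M\ge2$ and $\tau\ge q$. It suffices to treat $T=(M-1)\tau$, which is of order $\alpha L\Delta/(n^{1/3}\epsilon)$.

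Let $\ell=\lceil\log_2(8J(T+1))\rceil$ and $D=d-J\ell$. The hypothesis on $d$ ensures that $D\ge d/2$, $D\ge4(n+1)\tau$ and $Te^{-D/8}\le1/8$. It also ensures that the secrets are regular with probability at least $7/8$.

**The schemes are spread.** Property (S1) holds because $nk\le nd/\tau$. For masks without replacement, the rows in (S2) are distinct standard basis vectors, so $AA^\top=I$.

For rotated RandK, write $U_{i,t}=(Z_{i,t}Z_{i,t}^\top)^{-1/2}Z_{i,t}$, where $Z_{i,t}$ is a $k\times d$ standard Gaussian matrix. We use the following result of Davidson and Szarek (2001). If $a\le b$, then with probability at least $1-2e^{-s^2/2}$ all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt a+s$ of $\sqrt b$.

Apply it with $s=\sqrt d/10$ to each $Z_{i,t}$. Apply it also, for each worker and epoch, to the stack of the first $D$ columns of these matrices, which has $\tau k\le d/32$ rows. Except with probability $4nTe^{-d/200}\le1/8$, every matrix $A$ in (S2) has least singular value at least
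$$\frac{\sqrt{1/2}-\sqrt{1/32}-0.1}{1+\sqrt{1/32}+0.1}>\frac14 .$$

**Conclusion.** Condition on the randomness of the server and of the scheme, and apply Lemma A.3. Adding the four failure probabilities, we find that with probability at least $1/2$ the secrets are regular and $\psi_J(\hat x)=0$. Hence some fixed regular secrets give $\Pr(\psi_J(\hat x)=0)\ge1/2$.

For $n\ge C$, Lemma A.2 gives $\|\nabla\bar h\|\le1/40$ and $|\bar h|\le q$. So $\|\nabla(\Phi+\bar h)(\hat x)\|\ge1/40$ with probability at least $1/2$.

Let the absolute constant $C_0$ bound the smoothness of every $\Phi+h_i$. Put $\eta=80\sqrt\epsilon$ and
$$\mathcal L_i(\theta)=\frac{C_0\eta^2}{L}\,(\Phi+h_i)\Big(\frac{L\theta}{C_0\eta}\Big). \tag{8}$$
This is a known rescaling, so the argument above applies to any server for these losses. They are $L$-smooth, and their gradients are $\eta$ times the unscaled ones. The initial gap is at most $C\epsilon qM/L$, which is at most $\Delta$ when $c_1$ is small. Assumption 2 holds with $B=0$ and $G^2\le Cq^2\epsilon$. Finally,
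$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\ge\tfrac12(\eta/40)^2=2\epsilon .\qquad∎$$

### A.4 Proof of Proposition 1

Use $\Phi$ with $q=1$, no offsets, and $\tau=\lfloor\alpha/8\rfloor$. For (a), give $\Phi$ to every worker. For (b), give $n\Phi$ to worker 1 and the zero loss to the others.

In both cases a round reveals at most $k$ linear measurements of $\nabla\Phi$. In the simulation of Lemma A.3, a slot therefore reveals at most $\tau(k+1)\le d/4\le D/2$ linear measurements of its key. Their kernel has dimension at least $D/2$, which replaces Step 3 with $X=\sqrt DK_j$. Steps 1, 2 and 4 are unchanged.

Choose $\ell$ and rescale as in Appendix A.3. In case (a) this allows $M\asymp L\Delta/\epsilon$. In case (b) the mean-square smoothness constant is $\sqrt n\,C_0$, and using it in place of $C_0$ in (8) allows $M\asymp L\Delta/(\sqrt n\,\epsilon)$. That instance satisfies Assumption 2 with $G=0$ and $B^2=n-1$. In either case $(M-1)\tau$ rounds do not suffice. ∎

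## Appendix B. Proofs of the Upper Bounds

**Notation.** Both algorithms iterate $x_{t+1}=x_t-\gamma R^t$, where $R^t=F(\hat g_1^t,\dots,\hat g_n^t)$ and $\gamma=1/(6L)$. Put
$$e_i^t=\hat g_i^t-\nabla\mathcal L_i(x_t),\qquad\mathcal E_t=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathbb E\|e_i^t\|^2,\qquad\delta_t=\mathbb E\|x_{t+1}-x_t\|^2 .$$
Sums over $t$ run from $0$ to $N-1$. All second moments are finite by induction, since robustness bounds $R^t$ in terms of the honest inputs.

**Lemma B.1.** *Suppose that $\mathbb E\langle e_i^t,e_j^t\rangle=0$ for distinct honest $i,j$, and that $\bar\kappa\sum_t\mathcal E_t\le4L^2\sum_t\delta_t+2L\Delta$. Then*
$$\frac1N\sum_t\mathbb E\|\nabla\mathcal L_{\mathcal H}(x_t)\|^2\le\frac{47L\Delta}N+10\kappa G^2 .$$

*Proof.* Write $\nabla_t=\nabla\mathcal L_{\mathcal H}(x_t)$, and let $\bar g^t$ be the honest average of the $\hat g_i^t$. Orthogonality gives $\mathbb E\|\bar g^t-\nabla_t\|^2=\mathcal E_t/|\mathcal H|$. Robustness and Assumption 2 give
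$$\mathbb E\|R^t-\bar g^t\|^2\le2\kappa\big(G^2+B^2\mathbb E\|\nabla_t\|^2+\mathcal E_t\big).$$
Since $\kappa B^2\le1/7$, it follows that
$$\mathbb E\|R^t-\nabla_t\|^2\le4\kappa G^2+\tfrac47\mathbb E\|\nabla_t\|^2+4\bar\kappa\,\mathcal E_t .$$
The loss $\mathcal L_{\mathcal H}$ is $L$-smooth and $\gamma\le1/(2L)$, so
$$\mathcal L_{\mathcal H}(x_{t+1})\le\mathcal L_{\mathcal H}(x_t)-\frac\gamma2\|\nabla_t\|^2-\frac1{4\gamma}\|x_{t+1}-x_t\|^2+\frac\gamma2\|R^t-\nabla_t\|^2 .$$
Take expectations, sum over $t$, and multiply by $2/\gamma$. This yields
$$\frac37\sum_t\mathbb E\|\nabla_t\|^2\le12L\Delta-18L^2\sum_t\delta_t+4\bar\kappa\sum_t\mathcal E_t+4N\kappa G^2\le20L\Delta+4N\kappa G^2 .\qquad∎$$

In both parts of Theorem 2 we take $N=\lceil47L\Delta/\epsilon\rceil$. Note that $1/n\le\bar\kappa\le2$.

### B.1 Proof of Theorem 2(a)

Let $q=2^m$ be the largest power of two not exceeding $\max\{1,(\bar\kappa\log_2(2n))^{-1/2}\}$. Then $m\le\frac12\log_2n$. Let $r_0=\lceil\alpha\ln(2+2B^2+G^2/(L\Delta))\rceil$.

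**Decomposition of the error.** In a batch of $r$ rounds, each entry of an honest $\xi_i$ has mean $1$ and variance at most $\alpha/r$. If $q$ divides $t$, then
$$e_i^t=\zeta_i^t,\qquad\zeta_i^t:=(\xi_i-\mathbf 1)\odot(\nabla\mathcal L_i(x_t)-u_i).$$
Otherwise
$$e_i^t=e_i^{t-s}+\zeta_i^t,\qquad\zeta_i^t:=(\xi_i\odot\xi_i'-\mathbf 1)\odot\big(\nabla\mathcal L_i(x_t)-\nabla\mathcal L_i(x_{t-s})\big).$$
Whatever the Byzantine workers do, $x_t$, $x_{t-s}$ and $u_i$ are fixed before the masks of step $t$ are drawn. Given the past, the honest $\zeta_i^t$ are therefore centered and independent. So the $\zeta_i^t$ are pairwise orthogonal in $L^2$, which gives the first hypothesis of Lemma B.1.

A term $\zeta_i^t$ with lag $s$ enters only $e_i^t,\dots,e_i^{t+s-1}$. A term with $q$ dividing $t$ enters at most $q$ errors.

**Collision terms.** Each entry of $\xi_i\odot\xi_i'$ has variance at most $(1+q/s)^2-1\le3q^2/s^2$. By Assumption 1 and the Cauchy–Schwarz inequality, a step $t$ with lag $s$ contributes at most
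$$s\cdot\frac{3q^2}{s^2}\,L^2\,\mathbb E\|x_t-x_{t-s}\|^2\le3q^2L^2\sum_{t'=t-s}^{t-1}\delta_{t'}$$
to $\sum_t\mathcal E_t$. For a fixed lag these intervals are disjoint, and there are $m$ lags. The total contribution is at most $3mq^2L^2\sum_t\delta_t$.

**Table terms.** Let $S_j$ be the honest average of $\mathbb E\|u_i-\nabla\mathcal L_i(x_{jq})\|^2$ just before step $jq$. That step contributes at most $qS_j/2$. Its batch misses each coordinate with probability at most $e^{-2}<1/4$. Hence
$$S_{j+1}\le\tfrac12S_j+2qL^2\sum_{t=jq}^{(j+1)q-1}\delta_t,\qquad\text{and so}\qquad\sum_jS_j\le2S_0+4qL^2\sum_t\delta_t .$$
Smoothness gives $\|\nabla\mathcal L_{\mathcal H}(0)\|^2\le2L\Delta$. By Assumption 2, the warm-up therefore ensures
$$S_0\le e^{-r_0/\alpha}\big(G^2+2(1+B^2)L\Delta\big)\le L\Delta .$$

**Conclusion.** Adding the two contributions,
$$\sum_t\mathcal E_t\le(3m+2)q^2L^2\sum_t\delta_t+qL\Delta .$$
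Our choice of $q$ gives $\bar\kappa(3m+2)q^2\le4$ and $\bar\kappa q\le2$. Lemma B.1 now yields the guarantee.

At most $N/s$ steps have lag $s$. The number of rounds is thus at most
$$r_0+\Big(1+\frac Nq\Big)\lceil2\alpha\rceil+\sum_{s=1,2,4,\dots,q/2}\frac{2N}s\Big(\frac{\alpha s}q+1\Big)=O\Big(r_0+N+\frac{N\alpha(m+1)}q\Big).$$
Since $1/q\le2\sqrt{\bar\kappa\log_2(2n)}$, this is the stated bound. ∎

### B.2 Proof of Theorem 2(b)

Let $q=\max\{1,\lfloor\bar\kappa^{-1/3}\rfloor\}$. When $q$ divides $t$, set $y=x_t$ and broadcast $y$ for $\lceil\alpha\rceil$ rounds. Almost surely the rows used by an honest worker span $\mathbb R^d$, so the server recovers $\hat g_i^t=\nabla\mathcal L_i(y)$ exactly.

At every other step, broadcast $x_t$ for $r=\lceil\alpha/q\rceil$ rounds and set
$$\hat g_i^t=\nabla\mathcal L_i(y)+\frac\alpha r\sum_UU^\top U\big(\nabla\mathcal L_i(x_t)-\nabla\mathcal L_i(y)\big),$$
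where $U$ ranges over the $r$ matrices of worker $i$. The vectors assigned to Byzantine workers may be arbitrary.

Given the past, the honest errors are centered and independent. By (1) and Assumption 1, $\mathcal E_t\le qL^2\,\mathbb E\|x_t-y\|^2$. The Cauchy–Schwarz inequality then gives $\sum_t\mathcal E_t\le q^3L^2\sum_t\delta_t$. Since $\bar\kappa q^3\le2$, Lemma B.1 applies. The number of rounds is $O(\alpha+N+N\alpha/q)$. ∎

## Appendix C. Proof of Corollary 1

**(a)** Appendix B.1 uses only two properties of the masks: they are independent across workers and rounds, and each coordinate is selected with probability $1/\alpha$. It does not use independence between the coordinates of one mask.

Simulate a round by a Poisson number of oracle calls with mean $n\ln\frac n{n-1}\le2$. Each index then appears independently with probability $1/n$. This gives all-or-nothing masks with $\alpha=n$.

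Replace the warm-up by calls at $0$ until every index has appeared. This takes $O(n\log n)$ calls in expectation and gives $S_0=0$. Take $F$ to be the mean, so that $\kappa=0$, $\bar\kappa=1/n$, and Assumption 2 is not needed. The count in Appendix B.1 gives the claim.

**(b)** Regard each call as a round in which one worker uses $U=I_d$ and the others send nothing. This scheme is $n$-spread: a round has $d$ rows, and in each pass the matrix $A$ of each worker is $I_D$. For $n\ge C$ we have $q\le n$. The argument of Appendix A.3 with $\tau=n$ therefore applies when $d$ is large enough. It shows that $(M-1)n=\Omega(n^{2/3}L\Delta/\epsilon)$ calls do not suffice. ∎
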